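\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\pie}{{\pi_e}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\alg}{\texttt{MILO}}

\title{Model-based Offline Imitation Learning via a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the main theorem of Chang, Uehara, Sreenivas, Kidambi and Sun on their offline Imitation Learning (IL) algorithm \alg. The theorem is false as printed: a four-state example shows that its offline error term needs another factor of the horizon. We prove the printed inequality, with the same assumptions, penalty and constants, after changing one line of the algorithm: the learned model halts with probability proportional to its uncertainty. The proof consists of one coupling and Hoeffding's inequality. The same coupling gives the correct bound for the unchanged algorithm. We also replace the empirical process arguments behind the partial coverage rates by one elementary lemma.
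\end{abstract}

\section{Introduction}

\emph{Pessimism} lets an imitator use a dynamics model that is accurate only where the expert goes. \alg~\cite{milo} learns such a model from offline data and matches the expert inside it, while paying a penalty for uncertain transitions. The main theorem of \cite{milo} (``Bound of \alg'') bounds the loss by an expert sampling error, linear in the horizon $H$, plus $8H^2$ times the expert's average uncertainty under the \emph{true} dynamics.

The proof in \cite{milo} compares penalized values with true values twice. One direction is a backward induction. The other combines the simulation lemma with a uniform bound on the penalized value function. In that second step (Appendix B, ``Pessimistic Policy Evaluation 2''), the factor $H\{H+H(2H+1)\}$ is evaluated as $3H^2+H$, whereas it equals $2H^3+2H^2$. This loss is real. A small model error can send the simulated expert to an unknown state, where it pays a penalty of order $H$ at each of the remaining steps.

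The literal statement therefore has no proof, and we do not claim one. We recover its full conclusion by letting the model halt. This also simplifies the analysis. The expected penalty becomes $2H$ times the probability of halting, an event that never occurs in the real system. One number, the probability that a real and a simulated trajectory separate, then controls both the model bias and the penalty.

Our contributions are the following.
\begin{enumerate}
\item We prove the bound of \cite{milo} for \alg{} with the halting model (Theorem~\ref{thm:main}). The proof needs no induction, Bellman equation or simulation lemma.
\item We show that the correct order without halting is $H^3$ (Theorem~\ref{thm:original}), and that retuning the penalty cannot restore $H^2$ (Remark~\ref{rem:retune}).
\item We derive the rates of \cite{milo} for discrete MDPs, Kernelized Nonlinear Regulators (KNRs) and Gaussian Processes (GPs) from one lemma. For the last two, the dependence on the effective dimension drops from quadratic to linear (Theorem~\ref{thm:rates}).
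\end{enumerate}

\subsection{Related work}

\textbf{Offline RL.} MOPO \cite{mopo} uses an additive penalty, and its bound involves the comparator's uncertainty under the \emph{learned} dynamics. Bounds under the true dynamics have been obtained by clipping value functions \cite{pevi} and by taking the worst model in a confidence set \cite{cppo}. These analyses use value-difference identities, and the last two give up planning with an additive cost in one fixed model. Our final step, comparing the objective at the output and at the comparator, is the usual one in these works and in \cite{milo}.

\textbf{Absorbing states and coupling.} Neither tool is new. Unknown pairs are sent to an absorbing state in $E^3$ \cite{e3}, R-max \cite{rmax} and, for offline RL, MOReL \cite{morel}. Closest to our construction are the online algorithms of Cassel and Rosenberg \cite{cr} and of Moulin, Neu and Viano \cite{mnv}. They keep values bounded without clipping by stopping with a probability that is a sigmoid of the bonus. Comparing two MDPs by coupling or by overlap is also standard \cite{morel,lp}. What we add is the observation that, when the halting probability is exactly proportional to the penalty, one coupling bounds the expected penalty from both sides.

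\textbf{Random design regression.} The exchangeability step in Lemma~\ref{lem:cover} is that of Mourtada and Rosasco \cite[Lemma 2]{mr}. Splitting the spectrum to bound the information gain is familiar from GP bandits \cite{vkp}.

\section{Setting}

We follow \cite{milo}. The MDP has standard Borel state and action spaces $\Scal,\Acal$, kernel $P$, horizon $H$, a given initial distribution, and an unknown cost $c:\Scal\times\Acal\to[0,1]$. Write $x=(s,a)$. For a policy $\pi$ and a kernel $Q$, let $d^\pi_Q$ be the average of the laws of $x_1,\dots,x_H$, and let
\[
V^\pi_{Q,f}=\EE\sum_{t=1}^H f(x_t)=H\,\EE_{d^\pi_Q}[f].
\]
The learner sees $n_e$ i.i.d.\ expert pairs $\Dcal_e$ from $d^\pie_P$. It also sees $n_o$ i.i.d.\ transitions $\Dcal_o$, with $x\sim\rho$ and $s'\sim P(\cdot|x)$. We write $\TV$ for half the $\ell_1$ distance between probability measures.

\textbf{Function classes.} The learner has a finite class $\Fcal$ of $[0,1]$-valued costs, a model class $\mathcal P$ and a policy class $\Pi$.
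\begin{assum}\label{as:real}
$c\in\Fcal$, $P\in\mathcal P$ and $\pie\in\Pi$.
\end{assum}

\section{Algorithm}

From $\Dcal_o$ the learner obtains a model $\hat P$ and an uncertainty function $\sigma\ge0$. Put
\[
u=\tfrac12\min(\sigma,2),\qquad b=2Hu=H\min(\sigma,2).
\]
This $b$ is the penalty of \cite{milo}. The \alg{} objective in a model $Q$, multiplied by $H$, is
\[
J_Q(\pi)=\max_{f\in\Fcal}\big\{V^\pi_{Q,f+b}-H\,\EE_{\Dcal_e}[f]\big\}.
\]
The original algorithm minimizes $J_{\hat P}$. Algorithm~\ref{alg} differs only in line 2. There $\bot$ is a new absorbing state, which $P$ never reaches and at which all costs, $\sigma$, $u$ and $b$ are zero. In a rollout, the change amounts to ending the episode with probability $u(x)$ after paying for $x$.

\begin{algorithm}[h]
\caption{\alg{} with a halting model}\label{alg}
\begin{algorithmic}[1]
\STATE Learn $\hat P$ and $\sigma$ from $\Dcal_o$.
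\STATE Set $\tilde P(\cdot|x)=(1-u(x))\hat P(\cdot|x)+u(x)\delta_\bot$.
\STATE Return $\hat\pi\in\arg\min_{\pi\in\Pi}J_{\tilde P}(\pi)$.
\end{algorithmic}
\end{algorithm}

The tabular estimator of \cite{milo} has total mass below one. Remark~\ref{rem:sub} gives line 2 for such estimators.

\section{Analysis}

The only hypothesis on the estimator is the calibration condition of \cite{milo}.
\begin{assum}\label{as:cal}
With probability at least $1-\delta$, $\|\hat P(\cdot|x)-P(\cdot|x)\|_1\le\min(\sigma(x),2)$ for all $x\in\Scal\times\Acal$.
\end{assum}

\paragraph{General results} The two error terms below are exactly those of \cite{milo}. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Bound with halting]\label{thm:main}
Under Assumptions \ref{as:real} and \ref{as:cal}, with probability at least $1-2\delta$ the output of Algorithm~\ref{alg} satisfies
\[
V^{\hat\pi}_{P,c}-V^\pie_{P,c}\le\Err_o+\Err_e,
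\]
where
\[
\Err_o=8H^2\,\EE_{d^\pie_P}[\min(\sigma,1)],\qquad
\Err_e=2H\sqrt{\frac{\log(2|\Fcal|/\delta)}{2n_e}}.
\]
The constant $8$ can be replaced by $6$.
\end{theorem}

\begin{remark}[Offline RL]
If $c$ is known, let $\hat\pi$ minimize $V^\pi_{\tilde P,c+b}$ over $\Pi$. On the calibration event, Lemma~\ref{lem:couple} gives $V^{\hat\pi}_{P,c}\le V^{\hat\pi}_{\tilde P,c+b}\le V^\pi_{\tilde P,c+b}\le V^\pi_{P,c}+3V^\pi_{P,b}$ for every $\pi\in\Pi$.
\end{remark}

\subsection{Analysis: The original algorithm}

The next result, proved in Appendix~\ref{app:original}, shows what is true without line 2.

\begin{theorem}[Bound without halting]\label{thm:original}
Let $\hat\pi$ minimize $J_{\hat P}$ over $\Pi$.
\begin{enumerate}
\item Under Assumptions \ref{as:real} and \ref{as:cal}, with probability at least $1-2\delta$,
\[
V^{\hat\pi}_{P,c}-V^\pie_{P,c}\le\min\Big\{H\cdot\Err_o,\ 4H^2\,\EE_{d^\pie_{\hat P}}[\min(\sigma,1)]\Big\}+\Err_e .
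\]
\item For every $H\ge2$ there is a four-state instance satisfying both assumptions in which, for every $n_e$ and with probability one, $V^{\hat\pi}_{P,c}-V^\pie_{P,c}=H-1$ and $\Err_o=8$.
\end{enumerate}
\end{theorem}

For $H\ge10$ and $n_e$ large, the second statement contradicts the theorem printed in \cite{milo}. It also shows that the extra factor $H$ in the first statement is necessary up to a constant. The example concerns the general theorem. We do not determine the sharp order for the original algorithm with each particular estimator of \cite{milo}.

\subsection{Analysis: Discrete MDPs, KNRs and GPs}

It remains to bound $\Err_o$ under partial coverage. Let $\phi$ map $\Scal\times\Acal$ into the unit ball of a separable Hilbert space, and fix $\lambda>0$. Write $\phi_i$ for the feature of the $i$-th offline pair, and set
\[
A_m=\sum_{i\le m}\phi_i\phi_i^\top,\qquad
w(x)=\phi(x)^\top(A_{n_o}+\lambda I)^{-1}\phi(x),\qquad
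\Ical=\log\det(I+A_{n_o}/\lambda).
\]
Let $\Sigma_\rho=\EE_\rho[\phi\phi^\top]\neq0$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The relative condition number $C^\pie$ is the least $C$ with $\EE_{d^\pie_P}[\phi\phi^\top]\preceq C\Sigma_\rho$. The effective dimension $d^*$ is the least $d\ge1$ with $n_o\sum_{i>d}\mu_i\le\lambda d$. In particular, $d^*\le\operatorname{rank}\Sigma_\rho$. Put
\[
\ell=\lceil\log_2(2/\delta)\rceil,\qquad \Gamma=d^*\log(1+n_o)+\ell .
\]

As in \cite{milo}, we treat $\lambda$, the noise level $\zeta$ and the norm of the true parameter as constants, which $\lesssim$ hides. With $d_\Scal$ the state dimension, the uncertainty functions defined in \cite[Appendix A]{milo} have the following forms.
\begin{itemize}
\item \emph{Discrete MDPs.} Here $\phi$ is one-hot, so $w=1/(N+\lambda)$ for the visit count $N$, and $C^\pie=\max_x d^\pie_P(x)/\rho(x)$. With $L=\log(2|\Scal||\Acal|/\delta)$, we have $\sigma\lesssim\sqrt{|\Scal|Lw}+w$.
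\item \emph{KNRs.} Here $\phi$ is the given feature map and $\sigma^2\lesssim(d_\Scal+\ell+\Ical)w$.
\item \emph{GPs.} Here $\phi$ is the feature map of the kernel and $\lambda=\zeta^2$, so the posterior variance is $\zeta^2w$. With $L'=\log(2d_\Scal n_o/\delta)$, we have $\sigma^2\lesssim d_\Scal L'^3(1+\Ical)w$.
\end{itemize}

\begin{theorem}[Error for each model]\label{thm:rates}
Suppose $C^\pie<\infty$. In each of the three cases, with probability at least $1-\delta$,
\[
\frac{\Err_o}{H^2}\lesssim
\begin{cases}
L\big(\sqrt{C^\pie|\Scal|^2|\Acal|/n_o}+C^\pie|\Scal||\Acal|/n_o\big)&\text{(discrete MDPs)},\\[3pt]
\sqrt{(d_\Scal+\Gamma)\,C^\pie d^*\ell/n_o}&\text{(KNRs)},\\[3pt]
\sqrt{d_\Scal L'^3\,\Gamma\,C^\pie d^*\ell/n_o}&\text{(GPs)}.
\end{cases}
\]
\end{theorem}

The first line is the rate in \cite{milo}. The other two imply the rates there, because $d_\Scal+\Gamma\le2d_\Scal\Gamma$ and $\sqrt{\Gamma d^*\ell}\lesssim d^*(d^*+\ell)\sqrt{\log(1+n_o)}$. The proof, in Appendix~\ref{app:rates}, uses Markov's inequality in place of localized Rademacher complexities.

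\section{Conclusion}

The guarantee stated for \alg{} holds once the model halts in proportion to its uncertainty, and one coupling proves it. Without halting, the worst-case offline error is larger by a factor of order $H$. We have not tested the change experimentally, and our results do not bear on the experiments in \cite{milo}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two textbook facts. First, two laws $\mu,\nu$ have a \emph{maximal coupling}, whose coordinates differ with probability $\TV(\mu,\nu)$ \cite{lindvall}. Second, the mean of $n$ i.i.d.\ $[0,1]$-valued variables deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ \cite{hoeffding}.

On the event of Assumption~\ref{as:cal}, both $P$ and $\tilde P$ are within total variation $u$ of $\hat P$. Hence $Q=\tilde P$ satisfies, for all $x\in\Scal\times\Acal$,
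\[
\text{(a)}\quad\TV\big(P(\cdot|x),Q(\cdot|x)\big)\le2u(x),
\qquad\qquad
\text{(b)}\quad Q(\bot|x)\ge u(x).
\]

\begin{lemma}[Coupling]\label{lem:couple}
If $Q$ satisfies (a) and (b), then for every policy $\pi$ and every $[0,1]$-valued cost $f$,
\[
0\le V^\pi_{Q,f+b}-V^\pi_{P,f}\le3V^\pi_{P,b}.
\]
\end{lemma}

\begin{proof}
Run $\pi$ for $H$ transitions under $P$ and under $Q$, from the same initial state. While the runs agree, give them the same action and couple their next states maximally. Once they separate, continue them independently. Let $\Delta$ be the probability that they separate.

By (a), runs that agree through $x_t$ separate at the next transition with probability at most $b(x_t)/H$. Until they separate, they pay the same penalties. Thus
\begin{equation}\label{eq:1}
H\Delta\le\EE\sum_{t=1}^H b(x_t)\,\mathbf 1\{\text{the runs agree through }x_t\}\le\min\big(V^\pi_{P,b},V^\pi_{Q,b}\big).
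\end{equation}
Their total $f$-costs lie in $[0,H]$ and are equal unless they separate, so
\begin{equation}\label{eq:2}
|V^\pi_{Q,f}-V^\pi_{P,f}|\le H\Delta.
\end{equation}
By (b), $V^\pi_{Q,u}$ is at most the expected number of jumps from $\Scal$ to $\bot$ in the $Q$-run. There is at most one such jump. If it occurs the runs separate, since the $P$-run never reaches $\bot$. Therefore
\begin{equation}\label{eq:3}
V^\pi_{Q,b}=2HV^\pi_{Q,u}\le2H\Delta.
\end{equation}
So $V^\pi_{Q,b}\in[H\Delta,2H\Delta]$. Together with \eqref{eq:2}, this gives $V^\pi_{Q,f+b}-V^\pi_{P,f}\in[0,3H\Delta]$. Finally, $H\Delta\le V^\pi_{P,b}$ by \eqref{eq:1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Hoeffding's inequality and a union bound, with probability at least $1-2\delta$ the model is calibrated and $|H\,\EE_{\Dcal_e}[f]-V^\pie_{P,f}|\le\Err_e/2$ for all $f\in\Fcal$. On this event,
\begin{equation}\label{eq:chain}
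V^{\hat\pi}_{P,c}-V^\pie_{P,c}
\le J_{\tilde P}(\hat\pi)+\tfrac12\Err_e
\le J_{\tilde P}(\pie)+\tfrac12\Err_e
\le3V^\pie_{P,b}+\Err_e.
\end{equation}
The first step uses $c\in\Fcal$ and the lower bound of Lemma~\ref{lem:couple}. The second uses $\pie\in\Pi$, and the third uses the upper bound of the lemma. To finish, note that $V^\pie_{P,b}\le2H^2\,\EE_{d^\pie_P}[\min(\sigma,1)]$.
\end{proof}

\begin{remark}[Estimators of mass below one]\label{rem:sub}
For such $\hat P$, line 2 scales $\hat P(\cdot|x)$ down to mass $1-u(x)$ if its mass is larger, and sends all missing mass to $\bot$. Then (b) holds, and we check (a). If no scaling is needed, $\TV(P,\tilde P)=\int_\Scal(P-\hat P)_+\le2u$. Otherwise $\TV(P,\tilde P)\le u+\int_\Scal(\hat P-P)_+\le2u$, because $\int_\Scal(\hat P-P)_+\le\frac12\|\hat P-P\|_1$ when $\hat P$ has mass at most one.
\end{remark}

\section{Proof of Theorem~\ref{thm:original}}\label{app:original}

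\paragraph{First statement} The kernel $Q=\hat P$, with any missing mass sent to $\bot$, satisfies (a). So \eqref{eq:1} and \eqref{eq:2} hold, and they give
\[
0\le V^\pi_{\hat P,f+b}-V^\pi_{P,f}\le2V^\pi_{\hat P,b}\le4H^2\,\EE_{d^\pi_{\hat P}}[\min(\sigma,1)].
\]
Also, the total of $f+b$ along a run lies in $[0,3H^2]$. The same coupling therefore gives
\[
V^\pi_{\hat P,f+b}-V^\pi_{P,f}\le V^\pi_{P,b}+3H^2\Delta\le4HV^\pi_{P,b}\le8H^3\,\EE_{d^\pi_P}[\min(\sigma,1)].
\]
Now repeat \eqref{eq:chain} with $J_{\hat P}$, using these bounds in place of Lemma~\ref{lem:couple}.

\paragraph{Second statement} There are two actions, $1$ and $2$. The states are an initial state $s_0$ and three absorbing states $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf{unseen}$. The cost is $1$ at $\mathsf{bad}$ and $0$ elsewhere. Under $P$, action $1$ leads from $s_0$ to $\mathsf{good}$ and action $2$ leads to $\mathsf{bad}$. The expert always plays $1$. Let $\Fcal=\{c\}$, and let $\Pi$ and $\mathcal P$ be unrestricted.

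The model $\hat P$ equals $P$, except that $(s_0,1)$ leads to $\mathsf{unseen}$ with probability $p$ and to $\mathsf{good}$ otherwise. Set $\sigma(s_0,1)=2p$. Set $\sigma=2$ at $\mathsf{unseen}$, which no real trajectory visits, and $\sigma=0$ elsewhere. Both assumptions hold surely, and $\EE_{\Dcal_e}[c]=0$.

The objective $J_{\hat P}(\pi)$ is an affine function of $\pi(1|s_0)$ alone. It equals $H-1$ for action $2$. For action $1$ it equals
\[
2pH+p(H-1)\cdot2H=2pH^2 .
\]
Take $p=1/(2H)$, so that this value is $H$. Every minimizer then plays action $2$ and loses $H-1$. The only uncertain pair on the expert's true trajectory is $(s_0,1)$, which has weight $1/H$ in $d^\pie_P$. Hence $\Err_o=8H^2\cdot\frac1H\cdot\frac1H=8$. \qed

\begin{remark}[Retuning the penalty]\label{rem:retune}
Let $H\ge50$. Keep the model $\hat P$, and use $b=\psi(\sigma)$ for any nondecreasing $\psi$, which may depend on $H$. Subtracting a constant, assume $\psi(0)=0$. The inequality of Theorem~\ref{thm:main} still fails on some instance for large $n_e$.

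If $\psi(2)\ge(H-1)/2$, take the instance above with $p=3/(H-1)$. Action $1$ has objective at least $3\psi(2)>H-1$. The loss is therefore $H-1$, while $\Err_o=48H/(H-1)<H-1$.

If $\psi(2)<(H-1)/2$, let action $1$ lead to $\mathsf{good}$ or $\mathsf{bad}$ with equal probability under both kernels. Let action $2$ lead to $\mathsf{bad}$ under $P$ and to $\mathsf{good}$ under $\hat P$. Set $\sigma(s_0,2)=2$ and $\sigma=0$ elsewhere. The penalized values of the two actions are $(H-1)/2$ and $\psi(2)$. So the algorithm plays $2$ and loses $(H-1)/2$, while $\Err_o=0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Write $n=n_o$, $d=d^*$ and $\kappa=1+1/\lambda$.

\begin{lemma}[Coverage]\label{lem:cover}
With probability at least $1-\delta$,
\[
\Ical\le d\log(1+n/\lambda)+2d+\ell/\lambda
\qquad\text{and}\qquad
\EE_{d^\pie_P}[w]\le4\kappa C^\pie d\ell/n.
\]
\end{lemma}

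\begin{proof}
Let $R$ be the projection onto the orthogonal complement of the top $d$ eigenvectors of $\Sigma_\rho$. The variables $Z_i=\|R\phi_i\|^2$ are i.i.d.\ in $[0,1]$, with $\EE Z_i=\sum_{j>d}\mu_j\le\lambda d/n$. The $d$ largest eigenvalues of $A_m$ sum to at least $\tr[(I-R)A_m]$, so the others sum to at most $\sum_{i\le m}Z_i$. Bounding the two groups separately, and using $\|A_n\|\le n$, we get
\begin{equation}\label{eq:split}
\Ical\le d\log\Big(1+\frac n\lambda\Big)+\frac1\lambda\sum_{i\le n}Z_i,
\qquad
\tr\big[A_m(A_m+\lambda I)^{-1}\big]\le d+\frac1\lambda\sum_{i\le m}Z_i.
\end{equation}
Since $e^z\le1+2z$ on $[0,1]$, we have $\EE\exp(\sum_{i\le n}Z_i)\le e^{2\lambda d}$. By Markov's inequality, $\sum_{i\le n}Z_i\le2\lambda d+\ell$ except with probability $e^{-\ell}\le\delta/2$. This proves the first bound.

Next let $G_m=\tr[\Sigma_\rho(A_m+\lambda I)^{-1}]$, so that $\EE_{d^\pie_P}[w]\le C^\pie G_n$. Take $m=\lfloor n/\ell\rfloor$. Using in turn $A_{m+1}+\lambda I\preceq\kappa(A_m+\lambda I)$, exchangeability and \eqref{eq:split}, we obtain
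\begin{align*}
\EE G_m&=\EE\big[\phi_{m+1}^\top(A_m+\lambda I)^{-1}\phi_{m+1}\big]
\le\kappa\,\EE\big[\phi_{m+1}^\top(A_{m+1}+\lambda I)^{-1}\phi_{m+1}\big]\\
&=\frac{\kappa}{m+1}\,\EE\tr\big[A_{m+1}(A_{m+1}+\lambda I)^{-1}\big]
\le\kappa\Big(\frac d{m+1}+\frac dn\Big)\le\frac{2\kappa d\ell}{n}.
\end{align*}
The sample contains $\ell$ disjoint blocks of size $m$, which give $\ell$ independent copies of $G_m$. Each copy is at least $G_n$, because adding data decreases the inverse. By Markov's inequality, each exceeds $4\kappa d\ell/n$ with probability at most $1/2$. So $G_n$ exceeds this value with probability at most $2^{-\ell}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
On the event of Lemma~\ref{lem:cover}, we have $1+\ell+\Ical\lesssim\Gamma$. Jensen's inequality gives $\EE_{d^\pie_P}[\sqrt w]\lesssim\sqrt{C^\pie d\ell/n}$. Substitute the three forms of $\sigma$ into $\Err_o\le8H^2\,\EE_{d^\pie_P}[\sigma]$. In the discrete case, also use $d\le|\Scal||\Acal|$ and $\ell\lesssim L$.
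\end{proof}

\end{document}
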